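# A sharp threshold for fixed points and convergence rates of higher order generalized hybrid mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song proved strong convergence, without a rate, of a Halpern type algorithm that uses Cesàro means of a 2-generalized hybrid mapping. We ask when a hybrid inequality, of order two or higher, supplies a rate. To its coefficients we attach a real index $\kappa$. Translations, the usual obstruction, occur only at $\kappa=1$. We find a second obstruction, which begins exactly at $\kappa=-1$.

If $\kappa>-1$ and the inequality excludes translations, then every self-mapping of a nonempty closed convex set that satisfies it has a fixed point and a global linear error bound. With anchor weights $1/(n+1)$, the algorithm then converges in norm at the rate $O(n^{-1/2})$, provided that the split constraints are absent or linearly regular.

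For every $\kappa\le-1$ we construct an inequality of index $\kappa$, of one fixed large order, for which both conclusions fail. It admits a fixed point free mapping. It also admits a mapping with a unique fixed point for which all methods built from evaluations and convex combinations are arbitrarily slow. For particular indices below $-1$, the first phenomenon occurs in order two and the second in order four.

**Keywords:** Generalized hybrid mapping, Halpern iteration, error bound, arbitrarily slow convergence, fixed point.

**2020 MSC:** 47H09, 47H10, 47J26.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(U)$ is the fixed point set of a mapping $U:C\to C$. Continuity is never assumed.

**Definition 1.1.** A *pair of order* $m\ge1$ consists of real polynomials $a(z)=\sum_{k=0}^ma_kz^k$ and $b(z)=\sum_{k=0}^mb_kz^k$ with $a(1)=b(1)=1$. A mapping $U:C\to C$ is *$(a,b)$-hybrid* if
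$$\mathcal L(x,y):=\sum_{k=0}^ma_k\|U^kx-Uy\|^2-\sum_{k=0}^mb_k\|U^kx-y\|^2\le0,\quad\forall x,y\in C.\tag{1.1}$$
The *index* of the pair is $\kappa=a'(1)-b'(1)$.

Order one gives the generalized hybrid mappings of Kocourek, Takahashi and Yao [7]. Among them are the nonexpansive mappings, with $a=z$, $b=1$ and $\kappa=1$. Higher orders were introduced by Maruyama, Takahashi and Yao [10]. In the notation of [12], a 2-generalized hybrid inequality has index $2(\delta_1-\epsilon_1)+\delta_2-\epsilon_2$.

**Example 1.2.** Put $P(z)=z^{-1}a(z)-b(z)$, so that $P(1)=0$ and $P'(1)=\kappa-1$. For the translation $Ux=x+v$ of $H$,
$$\mathcal L(x,y)=2P'(1)\langle x-y,v\rangle+(P''(1)+P'(1))\|v\|^2.$$
Thus (1.1) excludes nonzero translations of $H$ exactly when $\kappa\ne1$, or $\kappa=1$ and $P''(1)>0$. We then call the pair *translation free*.

For orders one and two, a fixed point exists when some orbit is bounded [7, 10]. Kondo [8] obtained a fixed point theorem for a wider class of order two. Kawasaki [6] studied strong convergence of orbits under inequalities involving only $x,y,Ux,Uy$.

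Hojo, Takahashi and Termwuttipong [5] proved strong convergence theorems for 2-generalized hybrid mappings. Song [12, Conclusion 4.1] coupled such a mapping with a split problem in a Banach space. With $M_n=\frac1n\sum_{k=0}^{n-1}U^k$, that algorithm can be written as
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)\big((1-s_n)I+s_nM_n\big)V_nx_n.\tag{1.2}$$
Here $V_n=J_{\lambda_n}(I-\delta_nS^*J(I-T)S)$ is the step for the split constraints. It is formed from the resolvent of a maximal monotone operator $A$, a bounded linear operator $S$, the duality mapping $J$, and a firmly nonexpansive-like mapping $T$. If $A$ is the normal cone of $C$ and $T=I$, then $V_n=I$ on $C$. Song assumes that a solution exists and proves strong convergence without a rate.

For nonexpansive mappings, neither feature can be improved. Every unbounded $C$ carries a fixed point free nonexpansive mapping [11]. Halpern's iteration has residual $O(1/n)$ [9], but convergence in norm can be arbitrarily slow, as it can for alternating projections [3]. Cesàro means need not even converge strongly for firmly nonexpansive mappings [4]. We use a notion of slowness that does not depend on a particular algorithm.

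**Definition 1.3.** Put $C_0(x)=\{x\}$ and $C_{n+1}(x)=\operatorname{co}\big(C_n(x)\cup U(C_n(x))\big)$. We call $U$ *arbitrarily slow* if $F(U)\neq\emptyset$ and, for every positive sequence $\varepsilon_n\to0$, there is $x\in C$ such that
$$\operatorname{dist}(y,F(U))\ge\varepsilon_n,\quad\forall n\ge0,\ y\in C_n(x).$$

The negative results just quoted concern an inequality that admits translations. It is therefore natural to expect that excluding translations gives both existence and a rate. We prove this for $\kappa>-1$, in every order (Theorem 3.3). For each $\kappa\le-1$, we construct a pair of index $\kappa$ for which both fail (Theorem 3.4).

In the counterexamples, the norm lost by a slowly contracting component is stored in a second component that changes sign at each step. Since $a$ and $b$ both vanish at $-1$, inequality (1.1) barely detects this second component. Section 4 gives examples of orders two and four, and Section 5 returns to (1.2).

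## 2. Preliminaries

For an $(a,b)$-hybrid mapping of order $m$, define the residual
$$r(x)=\max_{1\le k\le m}\|x-U^kx\|.$$
Unless stated otherwise, $c$ denotes a positive constant that depends only on $(a,b)$ and may change from line to line. Expanding the squares in (1.1) gives
$$\mathcal L(x,y)=\sum_k(a_k-b_k)\|U^kx\|^2+\|Uy\|^2-\|y\|^2-2\Big\langle\sum_ka_kU^kx,Uy\Big\rangle+2\Big\langle\sum_kb_kU^kx,y\Big\rangle.\tag{2.1}$$

**Lemma 2.1.** *Let $U$ be $(a,b)$-hybrid and $c_0=3\sum_k(|a_k|+|b_k|)$. Then*
$$\|Uy-x\|\le\|y-x\|+c_0r(x),\quad\forall x,y\in C.$$
*In particular, $\|U^nx-x\|\le c_0n\,r(x)$, and $\|Uy-u\|\le\|y-u\|$ for $u\in F(U)$.*

*Proof.* Write $r=r(x)$, $s=\|y-x\|$ and $t=\|Uy-x\|$. For $k\le m$ and $v\in H$,
$$\big|\|U^kx-v\|^2-\|x-v\|^2\big|\le r(2\|x-v\|+r).$$
Hence (1.1) gives $t^2-s^2\le\frac{c_0}3r(2s+2t+r)$. If $s+t>r$, divide by $s+t$. Otherwise $t\le r$. □

The next lemma is a quantitative form of the averaging argument used in [1, 7, 10].

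**Lemma 2.2.** *Let $U$ be $(a,b)$-hybrid, $x_i=U^ix$, $L\ge1$ and $p=M_Lx$. Then*
$$r(p)^2\le\frac{c\Delta^2}L,\qquad\text{where }\ \Delta^2=\sum_{l=0}^{m-1}\big(\|x_l-p\|^2+\|x_{L+l}-p\|^2\big).$$

*Proof.* For $v\in H$ and $k\le m$,
$$\frac1L\sum_{i<L}\|x_{i+k}-v\|^2=\|p-v\|^2+\frac1L\sum_{i<L}\|x_i-p\|^2+\frac1L\sum_{l<k}\big(\|x_{L+l}-v\|^2-\|x_l-v\|^2\big).$$
Each term of the last sum has modulus at most $\Delta^2+4\Delta\|p-v\|$. Average $\mathcal L(x_i,y)\le0$ over $0\le i<L$. With $s=\|y-p\|$ and $t=\|Uy-p\|$, we get
$$t^2\le s^2+c\Delta(\Delta+s+t)/L.$$
Young's inequality gives $t^2\le3s^2+c\Delta^2/L$. Apply this to $y=p,Up,\dots,U^{m-1}p$. □

The counterexamples use the functions $\varphi_n(\xi)=2ne^{-n\xi}$ on $(0,\infty)$, for $n\ge0$.

**Lemma 2.3.** *Let $d\ge1$, $w(z)=\big(\frac{1+z}2\big)^d=\sum_lw_lz^l$ and $\psi_n=\sum_l(-1)^lw_l\varphi_{n+l}$. Then, for $0<\lambda<1$,*
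$$\int_0^\infty\varphi_n^2\,d\xi=2n,\qquad\int_0^\infty\varphi_n^2\min\{\xi,-\log\lambda\}\,d\xi=1-\lambda^{2n},$$
$$|\psi_n(\xi)|\le2^{1-d}(n\xi^d+d\,\xi^{d-1})e^{-n\xi}.$$

*Proof.* The integrals are elementary. For the estimate, use $1-e^{-\xi}\le\xi$ and the fact that $\psi_n$ is the derivative of $-2^{1-d}e^{-n\xi}(1-e^{-\xi})^d$. □

## 3. Main results

For a translation free pair, define a Laurent polynomial $Q$ as follows.

- **Case 1:** $\kappa\ne1$. Write $P=(z-1)Q$. Then $Q(1)\ne0$.
- **Case 2:** $\kappa=1$. Write $P=(z-2+z^{-1})Q$. Then $Q(1)=P''(1)/2>0$.

For functions on $\mathbb Z$, put $(Zf)(k)=f(k-1)$. We begin with two lemmas.

**Lemma 3.1.** *Let $(a,b)$ be translation free. Let $f:\mathbb Z\to[0,\infty)$ be even, with $\sqrt f$ Lipschitz, and suppose that*
$$\sum_la_lf(k+l-1)\le\sum_lb_lf(k+l),\quad\forall k\in\mathbb Z.\tag{3.1}$$
*Then $f$ is bounded.*

*Proof.* Put $g=Q(Z^{-1})f/Q(1)$. Since $\sqrt f$ is Lipschitz, $g=f+O(1+\sqrt f)$. Thus $g\ge f/2-c'$ for some constant $c'$, and $g$ is bounded below. Inequality (3.1) says that $P(Z^{-1})f\le0$.

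In Case 1, $g$ is therefore monotone, so it is bounded on a half-line. The same holds for $f$, and $f$ is even. In Case 2, $g$ is concave on $\mathbb Z$ and bounded below, so it is constant. □

The assumption $\kappa>-1$ enters only through the next lemma.

**Lemma 3.2.** *Let $(a,b)$ be translation free with $\kappa>-1$. There is $h_0>0$ such that every orbit $x_n=U^nx$ of every $(a,b)$-hybrid mapping satisfies*
$$h\sum_{n=0}^\infty(1+h)^{-2n}\|x_{n+1}-x_n\|^2\le c\,r(x)^2,\quad0<h\le h_0.$$

*Proof.* Put $x_n=x$ for $n<0$. Write $D(i,j)=\|x_i-x_j\|^2$, $\omega=1+h$ and $\chi(k)=e^{-\sigma|k|}$. We will fix a small $\sigma>0$, and then a small $h_0$ with $1+h_0\le e^{\sigma/2}$, both depending only on $(a,b)$. For every Laurent polynomial $\Phi$,
$$\Phi(Z)\chi=(\Phi(1)+O(\sigma))\chi\quad\text{uniformly on }\mathbb Z.\tag{3.2}$$
Define
$$\mathcal I(\Phi)=\sum_{i,j\in\mathbb Z}\omega^{-i-j}(\Phi(Z)\chi)(i-j)\,D(i,j).$$
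This converges absolutely, because $D$ grows at most quadratically by Lemma 2.1 and vanishes when $i,j\le0$. Changing indices gives
$$\sum_{i,j}\omega^{-i-j}(\Phi(Z)\chi)(i-j)\,D(i+l,j+l')=\mathcal I\big((\omega z)^l(\omega/z)^{l'}\Phi\big).\tag{3.3}$$

Set
$$\Psi(z)=\frac{(1+z^{-1})Q(z^{-1})}{2Q(1)}\ \text{ in Case 1},\qquad\Psi(z)=\frac{Q(z^{-1})}{Q(1)}\ \text{ in Case 2}.$$
Since $\Psi(1)=1$, we have $0\le\Psi(Z)\chi\le2\chi$ for small $\sigma$. Consider
$$\ell(i,j)=\sum_la_lD(i+l,j+1)-\sum_lb_lD(i+l,j).$$
It is nonpositive for $i,j\ge0$, and zero for $i,j\le-m$. Among the remaining pairs $(i,j)$, at most $c(1+k)$ have $|i-j|=k$. Each of these satisfies
$$|\ell(i,j)|\le c(1+k)^2r(x)^2,\qquad\omega^{-i-j}\le\omega^{2m+k}.$$
Sum $\ell(i,j)$ against the weights $\omega^{-i-j}(\Psi(Z)\chi)(i-j)$. By (3.3),
$$\mathcal I(\Pi_\omega)\le c\,r(x)^2,\qquad\Pi_\omega(z):=\big(\omega z^{-1}a(\omega z)-b(\omega z)\big)\Psi(z).\tag{3.4}$$
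Note that $\Pi_1=P\Psi$, and that $\omega\mapsto\Pi_\omega(1)$ has derivative $1+\kappa$ at $\omega=1$.

We next split off a part $\Theta_\omega$ with $\mathcal I(\Theta_\omega)\ge0$. In Case 1, take
$$\Theta_\omega=\Pi_1=\frac{(z-z^{-1})Q(z)Q(z^{-1})}{2Q(1)}.$$
The function $\Theta_\omega(Z)\chi$ is odd and $D$ is symmetric, so $\mathcal I(\Theta_\omega)=0$.

In Case 2, take $\Theta_\omega=-(1-\omega z)(1-\omega/z)Q\Psi$. By (3.3),
$$\mathcal I(\Theta_\omega)=2\sum_{i,j}\omega^{-i-j}\big((Q\Psi)(Z)\chi\big)(i-j)\,\langle x_{i+1}-x_i,x_{j+1}-x_j\rangle.$$
This is nonnegative. Indeed, $(Q\Psi)(Z)\chi$ is positive definite, since its Fourier transform is a Poisson kernel multiplied by $|Q|^2/Q(1)$.

In both cases $\Theta_1=\Pi_1$, and $\omega\mapsto\Theta_\omega(1)$ has derivative zero at $\omega=1$. Hence $\Pi_\omega-\Theta_\omega=h\,\Xi_h$, where $\Xi_h$ is a Laurent polynomial whose coefficients are polynomials in $h$, and $\Xi_0(1)=1+\kappa>0$. By (3.2), $\Xi_h(Z)\chi\ge\frac{1+\kappa}2\chi$ when $\sigma$ and $h_0$ are small. Now (3.4) yields
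$$\frac{1+\kappa}2\,h\sum_{i,j}\omega^{-i-j}\chi(i-j)D(i,j)\le c\,r(x)^2.$$
Keep only the terms with $j=i+1$. □

**Theorem 3.3.** *Let $(a,b)$ be a translation free pair of any order, with $\kappa>-1$. There is a constant $K=K(a,b)$ such that every $(a,b)$-hybrid mapping $U:C\to C$ has a fixed point and satisfies*
$$\operatorname{dist}(x,F(U))\le K\,r(x),\quad\forall x\in C.\tag{3.5}$$
*The set $C$ need not be bounded.*

*Proof.* We claim that there is an integer $\nu=\nu(a,b)$ such that, for all such $U$ and all $x\in C$, some $y\in C$ satisfies
$$\|y-x\|\le\nu^2r(x),\qquad r(y)\le r(x)/2.\tag{3.6}$$

Suppose not. After rescaling, for each $\nu$ there are a space, a mapping and a point $x$ with $r(x)=1$, such that $r(y)>1/2$ for all $y\in C$ with $\|y-x\|\le\nu^2$. Let $(x_n)$ be the orbit of $x$, with the dependence on $\nu$ suppressed. Put
$$\omega=1+1/\nu,\qquad\pi_n=(1-\omega^{-2})\omega^{-2n},\qquad f_\nu(k)=\sum_{n\ge0}\pi_n\|x_n-x_{n+|k|}\|^2.$$
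The weights $\pi_n$ sum to one. Lemma 3.2 gives $f_\nu(1)\le c$ for large $\nu$. Minkowski's inequality gives
$$\big|\sqrt{f_\nu(k+1)}-\sqrt{f_\nu(k)}\big|\le\omega^k\sqrt{f_\nu(1)},\quad k\ge0.$$
Pass to a subsequence along which $f_\nu$ converges pointwise. The limit $f$ is even, and $\sqrt f$ is Lipschitz. For fixed $0\le i\le j$,
$$\sum_n\pi_n\|x_{n+i}-x_{n+j}\|^2=\omega^{2i}\Big(f_\nu(j-i)-\sum_{n<i}\pi_n\|x_n-x_{n+j-i}\|^2\Big)\longrightarrow f(i-j),\tag{3.7}$$
because the finite sum is $O(1/\nu)$ by Lemma 2.1. Averaging $\mathcal L(x_{n+i},x_{n+j})\le0$ with the weights $\pi_n$, for arbitrary $i,j\ge0$, now gives (3.1). By Lemma 3.1, $f$ is bounded.

Fix $L$ and put $p_n=M_Lx_n$. Lemma 2.2, convexity of the squared norm and (3.7) give
$$\limsup_\nu\sum_n\pi_nr(p_n)^2\le\frac cL\sup f.$$
On the other hand, $\|p_n-x\|\le c_0(n+L)$. So $r(p_n)>1/2$ for $n\le\nu^2/c_0-L$, and the total weight of these indices tends to one. Thus $1/4\le cL^{-1}\sup f$ for every $L$, which is impossible. This proves the claim.

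Iterating (3.6) from $y_0=x$ gives points with $r(y_k)\le2^{-k}r(x)$ and $\|y_{k+1}-y_k\|\le\nu^22^{-k}r(x)$. They converge to some $p\in C$ with $\|p-x\|\le2\nu^2r(x)$. By Lemma 2.1,
$$\|Up-y_k\|\le\|p-y_k\|+c_0r(y_k)\to0.$$
Hence $Up=p$, and (3.5) holds with $K=2\nu^2$. □

Every pair with $\kappa\le-1$ is translation free. Nevertheless, Theorem 3.3 extends to none of these indices, not even to the endpoint.

**Theorem 3.4.** *Let $\kappa\le-1$, $N=160000$ and $w(z)=\big(\frac{1+z}2\big)^5$. Consider the pair*
$$a(z)=z^{N+1}w(z),\qquad b(z)=z^Nw(z)\big(\kappa+(1-\kappa)z\big),$$
*which has index $\kappa$ and order $N+6$. On closed convex subsets of a separable Hilbert space there exist:*

1. *an $(a,b)$-hybrid mapping without fixed points;*
2. *an arbitrarily slow $(a,b)$-hybrid mapping whose only fixed point is $0$.*

*Proof.* We treat both parts together, with $\eta=1$ for the first and $\eta=0$ for the second. Let $H=\ell_2\oplus L^2(0,\infty)$. Let $\Lambda$ be the diagonal operator on $\ell_2$ with entries $\lambda_k=1-2^{-k}$, $k\ge1$. Inequalities in $\ell_2$ are coordinatewise.

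**Step 1: admissible vectors.** For $p\ge0$ put
$$e(p)=\|p\|^2-\|\Lambda p\|^2+\eta.$$
Call $u\ge0$ *admissible* if $u_k^2\ge2^{-k-1}e(u)$ for all $k$. Define
$$\hat p_k=\max\big\{\lambda_kp_k,\ (2^{-k}e(p))^{1/2}\big\}.$$
Since $0\le\hat p_k^2-\lambda_k^2p_k^2\le2^{-k}e(p)$, we have
$$\hat p\ge\Lambda p,\qquad\|\hat p\|^2\le\|p\|^2+\eta,\qquad e(\hat p)\le2e(p).\tag{3.8}$$
The last inequality shows that $\hat p$ is admissible.

**Step 2: the mapping.** For admissible $u$ and $n\ge0$, set
$$\rho_u(\xi)=\frac\eta2+\sum_ku_k^2\min\{\xi,-\log\lambda_k\},\qquad X_n(u)=\big(\Lambda^nu,\ (-1)^n\varphi_n\sqrt{\rho_u}\big).$$
On $[1/2,1]$ we have $-\log\lambda\le1-\lambda^2$, so $\rho_u\le e(u)$. By Lemma 2.3,
$$\|X_n(u)\|^2=\|u\|^2+\eta n.\tag{3.9}$$

If $u\ne0$, then $\rho_u$ is a positive constant on $[\log2,\infty)$. The second component of $X_n(u)$ therefore determines $n$, and the first then determines $u$. The vector $u=0$ is admissible only when $\eta=0$, and then $X_n(0)=0$ for all $n$.

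Let $C$ be the closed convex hull of all the points $X_n(u)$ and all the points $(p,0)$ with $p\ge0$. Define $U:C\to C$ by
$$UX_n(u)=X_{n+1}(u),\qquad U(p,q)=X_0(\hat p)=(\hat p,0)\ \text{ at all other points of }C.$$
This is well defined by the preceding paragraph. If $y=(p,q)\in C$ and $Uy=(p',q')$, then (3.8) and (3.9) give
$$p'\ge\Lambda p\ge0,\qquad\|Uy\|^2\le\|y\|^2+\eta.\tag{3.10}$$

**Step 3: reduction of (1.1).** Fix $x\in C$. Then $U^Nx=X_n(u)$ for some admissible $u$ and some $n\ge N-1$. Put
$$Y_i=\sum_lw_lX_{i+l}(u)=\big(w(\Lambda)\Lambda^iu,\ g_i\big),\qquad\text{so that }\ |g_i|\le\sqrt{e(u)}\,|\psi_i|.$$
By (3.9) and (3.10), the squared norms in (2.1) contribute at most $(\kappa+1)\eta\le0$. It remains to prove
$$\langle Y_{n+1},Uy\rangle-\langle\kappa Y_n+(1-\kappa)Y_{n+1},y\rangle\ge0,\quad\forall y\in C.\tag{3.11}$$
For $1/2\le\lambda\le1$ we have $w(\lambda)>1/5$ and
$$\lambda^2-\kappa-(1-\kappa)\lambda=(1-\lambda)(|\kappa|-\lambda)\ge|\kappa|(1-\lambda)^2.$$
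By (3.10), the first components contribute at least $|\kappa|B(p)$ to (3.11), where
$$B(p)=\frac15\sum_k4^{-k}\lambda_k^nu_kp_k.$$
So it suffices to show that
$$|\langle g_{n+1},q'\rangle|+|\kappa|\,|\langle g_n,q\rangle|+(1+|\kappa|)\,|\langle g_{n+1},q\rangle|\le|\kappa|B(p).\tag{3.12}$$

**Step 4: proof of (3.12).** First let $y=X_j(u')$. Put $s=n+j$ and $\theta=\sqrt{e(u)e(u')}$. Lemma 2.3 with $d=5$ gives
$$\int_0^\infty|\psi_n|\varphi_j\,d\xi\le\frac j8\Big(\frac{120n}{s^6}+\frac{120}{s^5}\Big)\le\frac{30}{s^4}.$$
The same final bound holds when $n$ or $j$ is increased by one. The left side of (3.12) is therefore at most $120|\kappa|\theta/s^4$.

Choose $k$ with $2s\le2^k<4s$. Then $\lambda_k^s\ge1/2$, and admissibility gives $u_ku'_k\ge2^{-k-1}\theta$. This single term shows that
$$B(\Lambda^ju')\ge\frac{8^{-k}\theta}{20}\ge\frac{\theta}{1280s^3}.$$
Since $s\ge N-1>120\cdot1280$, inequality (3.12) holds at $X_j(u')$.

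Now omit the first term of (3.12). The resulting inequality defines a closed convex set of points $(p,q)$. This set contains every $X_j(u')$ and every $(p,0)$ with $p\ge0$, so it contains $C$. At all points of $C$ other than the $X_j(u')$ we have $q'=0$. Thus (3.12) holds throughout $C$, and $U$ is $(a,b)$-hybrid.

**Step 5: fixed points and slowness.** Every value of $U$ has the form $X_n(u)$, and such a point is not fixed when $u\ne0$. Hence $F(U)=\emptyset$ for $\eta=1$, and $F(U)=\{0\}$ for $\eta=0$.

Let $\eta=0$ and $\varepsilon_n\to0$. By enlarging its terms, we may assume that $(\varepsilon_n)$ is nonincreasing. Put
$$v_{i+1}=2(\varepsilon_i^2-\varepsilon_{i+1}^2)^{1/2}\quad(i\ge0),\qquad x=(v,0).$$
By (3.10) and induction, every $y\in C_n(x)$ has first component at least $\Lambda^nv$. Since $\lambda_{i+1}^n\ge1/2$ for $i\ge n$,
$$\|y\|^2\ge\frac14\sum_{i\ge n}v_{i+1}^2=\varepsilon_n^2.\qquad\square$$

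## 4. An extension to low orders

We have not tried to minimize the order in Theorem 3.4. For particular indices, much smaller orders suffice. The existence assertion of Theorem 3.3 already fails in the class considered in [12].

**Theorem 4.1.** *There is a fixed point free 2-generalized hybrid self-mapping of $C=\{x\in\ell_2:\sup_i|x_i|\le1\}$ with the translation free pair*
$$a(z)=\tfrac52+\tfrac12z-2z^2,\qquad b(z)=-\tfrac32+\tfrac12z+2z^2,\qquad\kappa=-8.$$

*Proof.* Let $(e_n)$ be the standard basis. For $x\in C$, let $n$ be the first index with $|x_n|\le1/20$, and put
$$v(x)=(1+x_n)e_n,\qquad Ux=v(x)-x.$$
Thus $U$ replaces the $n$-th coordinate by $1$ and changes the sign of every other coordinate. So $U(C)\subset C$ and
$$399/400\le\|Ux\|^2-\|x\|^2\le1.$$
In particular, $U$ has no fixed point. Moreover,
$$2\sum_ka_kU^kx=5v(x)-4v(Ux),\qquad2\sum_kb_kU^kx=-3v(x)+4v(Ux).$$
Substituting into (2.1), and using $\langle v(x),v(y)\rangle\ge0$, we get
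$$\begin{aligned}\mathcal L(x,y)&=4(\|x\|^2-\|U^2x\|^2)+\|Uy\|^2-\|y\|^2+2\langle v(x),y\rangle-5\langle v(x),v(y)\rangle+4\langle v(Ux),v(y)\rangle\\&\le-7.98+1+2.1+4.41<0.\qquad\square\end{aligned}$$

**Theorem 4.2.** *Let $w(z)=(1+z)^2/4$, $a(z)=zw(z)$ and $b(z)=zw(z)(5z-4)$. This pair has order four and index $-5$. On a closed convex subset of a nonseparable Hilbert space there is an arbitrarily slow $(a,b)$-hybrid mapping with $F(U)=\{0\}$.*

*Proof.* Let $\Lambda$ be multiplication by $\lambda$ on $L^2(0,1)$. Let $\mathcal K$ be the closed convex cone generated by the monomials $\lambda^k$, $k\ge k_0$, where $k_0$ is chosen below. For $u\in\mathcal K$, put
$$\rho_u(\xi)=\int_0^1u(\lambda)^2\min\{\xi,-\log\lambda\}\,d\lambda,\qquad X_n(u)=\big(\Lambda^nu,\ (-1)^n\varphi_n\sqrt{\rho_u}\big).$$
This time, place the second component in a separate orthogonal copy of $L^2(0,\infty)$ for each $u$. By Lemma 2.3, $\|X_n(u)\|=\|u\|$. For $u\ne0$, the norm of the second component increases strictly with $n$, so the points $X_n(u)$ with $u\ne0$ are all distinct.

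Let $C$ be the closed convex hull of all the $X_n(u)$. Put $UX_n(u)=X_{n+1}(u)$, and $U(p,q)=X_0(\Lambda p)$ elsewhere on $C$. Then $\|Uy\|\le\|y\|$ and $F(U)=\{0\}$.

Fix $x\in C$, write $Ux=X_n(u)$, and put $Y_i=\sum_lw_lX_{i+l}(u)$. By (2.1), we need
$$\langle Y_n,Uy\rangle+\langle4Y_n-5Y_{n+1},y\rangle\ge0,\quad\forall y=(p,q)\in C.$$
The first components contribute $4B(p)$, where
$$B(p)=\int_0^1w(\lambda)(1-\lambda)\lambda^nu(\lambda)p(\lambda)\,d\lambda\ge0.$$
The second components contribute nothing at $X_j(u')$ when $u'\ne u$. Put $I(n,j)=\int_0^\infty\psi_n\varphi_j\rho_u\,d\xi$, now with $d=2$. By the convex hull argument in Step 4 above, it suffices to prove
$$|I(n,j+1)|+4|I(n,j)|+5|I(n+1,j)|\le4B(\Lambda^ju),\quad\forall n,j\ge0.\tag{4.1}$$

Both $I(n,j)$ and $B(\Lambda^ju)$ are continuous linear functions of $u^2\in L^1(0,1)$. Also, $u^2$ is an $L^1$-limit of nonnegative combinations of the monomials $\lambda^{\nu-1}$ with $\nu>2k_0$. So we may assume that $u^2=\lambda^{\nu-1}$. With $s=n+j$, we then have
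$$\rho_u(\xi)=\frac{1-e^{-\nu\xi}}{\nu^2},\qquad B(\Lambda^ju)\ge\frac1{(\nu+s+3)^2}.$$
We claim that, for all sufficiently large $\nu$,
$$(\nu+s)^2|I(n,j)|\le3/8,\quad\forall n,j\ge0.\tag{4.2}$$
This is trivial for $j=0$. For $j\ge1$, Lemma 2.3 and the bounds $\rho_u\le\nu^{-2}$ and $\rho_u\le\xi/\nu$ give
$$|I(n,j)|\le\min\Big\{\frac4{\nu^2s},\frac{10}{\nu s^2}\Big\},\qquad\text{hence}\qquad(\nu+s)^2|I(n,j)|\le\frac8s+\frac{20}\nu.$$
This proves (4.2) when $s\ge32$ and $\nu\ge160$. For each of the finitely many remaining pairs, dominated convergence and $\int\varphi_i\varphi_j=4ij/(i+j)$ give
$$\lim_{\nu\to\infty}(\nu+s)^2|I(n,j)|=\frac{2j^2}{s(s+1)(s+2)}\le\frac13.$$
The claim follows. Choose $k_0\ge80$ so that (4.2) holds for all $\nu>2k_0$. Then (4.1) holds, because $\frac{15}4(\nu+s)^{-2}\le4(\nu+s+3)^{-2}$.

Finally, let $\varepsilon_n\downarrow0$. Choose normalized monomials $f_0,f_1,\ldots\in\mathcal K$ whose exponents grow so quickly that $\|\Lambda^if_i\|\ge1/2$ and $\langle f_i,f_j\rangle\le4^{-j}$ for $i<j$. The series
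$$v=2\sum_i(\varepsilon_i^2-\varepsilon_{i+1}^2)^{1/2}f_i$$
converges in $\mathcal K$. Its terms are nonnegative functions, so $\|\Lambda^nv\|\ge\varepsilon_n$. Every point of $C_n((v,0))$ has first component at least $\Lambda^nv$ almost everywhere. Hence $U$ is arbitrarily slow. □

## 5. Applications

We now apply the results to (1.2). Passing from an error bound to a rate for Halpern's iteration is a known technique; see [2]. Here the error bound for $U$ is supplied by Theorem 3.3.

**Theorem 5.1.** *Let $U:C\to C$ be $(a,b)$-hybrid, where $(a,b)$ is translation free and $\kappa>-1$. Let $\Gamma\subset F(U)$ be nonempty, closed and convex. Suppose that $V_n:C\to C$ and constants $\gamma,\mu>0$ satisfy, for all $n$, $x\in C$ and $u\in\Gamma$:*

(i) $\|V_nx-u\|^2\le\|x-u\|^2-\gamma\|x-V_nx\|^2$;

(ii) $\operatorname{dist}(x,\Gamma)\le\mu\big(\operatorname{dist}(x,F(U))+\|x-V_nx\|\big)$.

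*Generate $(x_n)$ by (1.2), with $x_1=x_0\in C$, $\alpha_n=1/(n+1)$ and $0<s\le s_n\le1-s$. Put $R=\operatorname{dist}(x_0,\Gamma)$. Then*
$$\operatorname{dist}(x_n,\Gamma)\le\frac{cR}n,\qquad\|x_n-P_\Gamma x_0\|\le\frac{cR}{\sqrt n},$$
*where $c$ depends only on $a,b,\gamma,\mu,s$. The same holds with $M_n$ replaced by $M_L$, for any fixed $L\ge L_0(a,b)$.*

*Proof.* By Lemma 2.1, the quantity $\Delta$ in Lemma 2.2 satisfies $\Delta^2\le8m\operatorname{dist}(x,F(U))^2$. So Theorem 3.3 provides $L_0$ such that $\operatorname{dist}(M_Lx,F(U))\le\frac12\operatorname{dist}(x,F(U))$ for $L\ge L_0$. Consequently,
$$\operatorname{dist}(x,F(U))\le2\|x-M_Lx\|,\quad\forall x\in C,\ L\ge L_0.\tag{5.1}$$

Put $z=V_nx$ and $W_nx=(1-s_n)z+s_nM_nz$. For $u\in\Gamma$, condition (i) and Lemma 2.1 give
$$\|W_nx-u\|^2\le\|x-u\|^2-\gamma\|x-z\|^2-s^2\|z-M_nz\|^2.$$
For $n\ge L_0$, condition (ii) and (5.1) give
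$$\operatorname{dist}(x,\Gamma)\le2\mu\big(\|x-z\|+\|z-M_nz\|\big).$$
Hence $\operatorname{dist}(W_nx,\Gamma)\le\rho\operatorname{dist}(x,\Gamma)$ for $n\ge L_0$, with $\rho=\rho(\gamma,\mu,s)<1$.

Let $z_0=P_\Gamma x_0$ and $t_n=\operatorname{dist}(x_n,\Gamma)$. By induction, $t_n\le\|x_n-z_0\|\le R$. Convexity of the distance function gives $t_{n+1}\le R/(n+1)+\rho t_n$ for $n\ge L_0$. Thus $t_n\le cR/n$.

The projection inequality gives $\langle x_0-z_0,x_{n+1}-z_0\rangle\le Rt_{n+1}$. Therefore
$$\|x_{n+1}-z_0\|^2\le(1-\alpha_n)^2\|x_n-z_0\|^2+2\alpha_nRt_{n+1}.$$
Multiplying by $(n+1)^2$ and summing, we obtain $n^2\|x_n-z_0\|^2\le cnR^2$. The proof for fixed $L$ is the same. □

For Song's operators $V_n$ and solution set $\Gamma$, condition (i) is automatic. Indeed, put $x'=x-\delta_nS^*J(Sx-TSx)$. The estimate [12, (3.5)] states that
$$\|V_nx-u\|^2\le\|x-u\|^2-\delta_n(2-\delta_n\|S\|^2)\|Sx-TSx\|^2-\|V_nx-x'\|^2.$$
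Since $\|x-x'\|\le\delta_n\|S\|\|Sx-TSx\|$ and $\sup_n\delta_n<2/\|S\|^2$, this implies (i). Condition (ii) is an additional linear regularity assumption on the split constraints. Both conditions hold trivially when $V_n=I$ and $\Gamma=F(U)$.

**Theorem 5.2.** *For a real number $\kappa$, the following are equivalent, where pairs of all orders and all Hilbert spaces are allowed:*

1. *$\kappa>-1$ and $\kappa\ne1$;*
2. *every mapping that is hybrid for a pair of index $\kappa$ has a fixed point;*
3. *no mapping that is hybrid for a pair of index $\kappa$ is arbitrarily slow.*

*If these conditions fail, there is a mapping $U$, hybrid for a pair of index $\kappa$, with $F(U)=\{0\}$ and the following property. For every positive sequence $\varepsilon_n\to0$, there is a starting point $x_1=x_0$ such that (1.2) with $V_n=I$ satisfies $\|x_n\|\ge\varepsilon_n$ for all $n$, whatever the parameters $\alpha_n,s_n\in[0,1]$.*

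*Proof.* When $V_n=I$ and $x_1=x_0$, induction gives $x_n\in C_{n^2}(x_0)$. Under (1), Theorem 3.3 gives (2). Theorem 5.1 gives (3), since its rate is incompatible with Definition 1.3 for $\varepsilon_k=(k+1)^{-1/4}$.

For $\kappa\le-1$, Theorem 3.4 refutes both (2) and (3). For $\kappa=1$, take the nonexpansive pair. A translation refutes (2). The diagonal operator $\Lambda$ on $\ell_2$ refutes (3), by Step 5 of the proof of Theorem 3.4.

For the last assertion, apply Definition 1.3 to the sequence $k\mapsto\varepsilon_{\lfloor\sqrt k\rfloor}$. □

**Remark 5.3.** The threshold $-1$ is sharp over all orders, and in each order at least $160006$. We do not claim that every pair with $\kappa\le-1$ admits a counterexample, or that $-1$ is the threshold in order two. In particular, we have not decided whether a translation free pair of order two or three admits an arbitrarily slow mapping. By Theorem 5.1, any such pair must have $\kappa\le-1$. The constant in Theorem 3.3 comes from a compactness argument and is not explicit.
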